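\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\bX}{\mathbf X}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\title[Real-to-complex crossover of the Gumbel law]{Extreme eigenvalues of i.i.d. matrices between the real and the complex class: crossover of the Gumbel law and its convergence rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $X$ be an $n\times n$ matrix with i.i.d. entries distributed as $n^{-1/2}\xi$, where $\xi$ is centred, has variance one, and has all moments bounded uniformly in $n$. No condition is imposed on $\tau=\E\xi^2$, which may depend on $n$. We prove that the rescaled largest real part of the eigenvalues and the rescaled spectral radius are approximated by the Gumbel distribution function $e^{-\frac\beta2e^{-x}}$ with
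$$\beta=2\Phi\big((n\gamma_n)^{1/4}\sqrt{1-\Re\tau}\big)\quad\text{and}\quad\beta=2\Phi\big((n\gamma_n')^{1/4}\sqrt{1-|\tau|}\big),$$
respectively. Here $\Phi$ is the normal distribution function, and $\gamma_n\sim\frac12\log n$, $\gamma_n'\sim\log n$ are the usual scaling constants. Thus every value between the real index $1$ and the complex index $2$ occurs. We also determine the leading terms of the Kolmogorov and Wasserstein distances. They have order $\log\log n/\log n$, with constants that do not depend on $\tau$.
\end{abstract}

\maketitle

{\bf AMS Classification Subjects 2020:} 60G70, 60B20, 60B10

\section{Introduction}

Consider an $n\times n$ matrix $X$ whose entries are independent copies of $n^{-1/2}\xi$, where $\E\xi=0$ and $\E|\xi|^2=1$. Write $\sigma_1,\dots,\sigma_n$ for its eigenvalues. With
$$\gamma_n=\tfrac12\big(\log n-5\log\log n-\log(2\pi^4)\big),\qquad\gamma_n'=\log n-2\log\log n-\log2\pi,$$
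the two basic extreme statistics are
$$Z_n=\sqrt{4n\gamma_n}\Big[\max_i\Re\sigma_i-1-\sqrt{\frac{\gamma_n}{4n}}\Big],\qquad Y_n=\sqrt{4n\gamma_n'}\Big[\max_i|\sigma_i|-1-\sqrt{\frac{\gamma_n'}{4n}}\Big].$$
Let $\Lambda_\beta$ be the law with distribution function $e^{-\frac\beta2e^{-x}}$.

We first recall what is known. For the complex Ginibre ensemble, $Y_n$ and $Z_n$ converge to $\Lambda_2$, by Rider \cite{Rider} and Bender \cite{Bender}. For the real Ginibre ensemble they converge to $\Lambda_1$, by Rider and Sinclair \cite{RS} and Cipolloni, Erd\H os, Schr\"oder and Xu \cite{CESX}. The intensity is halved in the real case because the extreme eigenvalues come in conjugate pairs. Cipolloni, Erd\H os and Xu \cite{CEX} proved that $\Lambda_2$ is universal when $\xi$ has all moments and $\E\xi^2=0$. Following Ma and Meng \cite{MM1}, Hu and Ma \cite{HM} found the exact rates of convergence for both Ginibre ensembles and for the class treated in \cite{CEX}. Their constants are the same for $\beta=1$ and $\beta=2$.

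The laws $\Lambda_\beta$ make sense for all $\beta$, and $\E\xi^2$ can be any point of the closed unit disc. This suggests two questions. Do the values $1<\beta<2$ occur for i.i.d. matrices? Do the constants of \cite{HM} persist between the two classes? We answer both affirmatively under the following hypothesis.

\begin{assumption}\label{ass}
We have $\E\xi=0$, $\E|\xi|^2=1$, and $\E|\xi|^k\le C_k$ for every $k\in\mathbb N$. The law of $\xi$ may depend on $n$, but the constants $C_k$ may not.
\end{assumption}

Put $\tau=\E\xi^2$. Let $\Phi$ be the standard normal distribution function and $W_1$ the $L^1$ distance between distribution functions. Our first result concerns the rightmost eigenvalue.

\begin{thm}\label{TH1}
Suppose that Assumption \ref{ass} holds, and set
$$\beta_n=2\Phi\big((n\gamma_n)^{1/4}\sqrt{1-\Re\tau}\big).$$
Then, for large $n$ and with implicit constants depending only on $(C_k)$,
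\begin{align*}
\sup_{x\in\mathbb R}\big|\Pp(Z_n\le x)-e^{-\frac{\beta_n}2e^{-x}}\big|&=\frac{25\log\log n}{4e\log n}+O\Big(\frac1{\log n}\Big),\\
W_1(\mathcal L(Z_n),\Lambda_{\beta_n})&=\frac{25\log\log n}{4\log n}+O\Big(\frac1{\log n}\Big).
\end{align*}
\end{thm}

For the spectral radius, $|\tau|$ takes the place of $\Re\tau$.

\begin{thm}\label{TH2}
Suppose that Assumption \ref{ass} holds, and set
$$\beta_n'=2\Phi\big((n\gamma_n')^{1/4}\sqrt{1-|\tau|}\big).$$
Then, with the same uniformity,
\begin{align*}
\sup_{x\in\mathbb R}\big|\Pp(Y_n\le x)-e^{-\frac{\beta_n'}2e^{-x}}\big|&=\frac{2\log\log n}{e\log n}+O\Big(\frac1{\log n}\Big),\\
W_1(\mathcal L(Y_n),\Lambda_{\beta_n'})&=\frac{2\log\log n}{\log n}+O\Big(\frac1{\log n}\Big).
\end{align*}
\end{thm}

In particular, the crossover takes place when real entries receive independent imaginary parts of relative size $(n\log n)^{-1/4}$; see Section \ref{sec5}.

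Matrices with general $\tau$ have been studied through other statistics. Afanasiev \cite{Af} computed correlation functions of their characteristic polynomials. Fyodorov \cite{F25} obtained the mean eigenvalue density in the Gaussian case by a Kac--Rice formula, and we follow his approach near the real axis. We know of no determinantal or Pfaffian structure for $0<|\tau|<1$, so the kernel method of \cite{CESX,HM} does not apply, even to Gaussian entries.

The closest result to ours is due to Ma and Meng \cite{MM2}. They proved that the spectral radius of the complex Ginibre Ornstein--Uhlenbeck process converges to a Brown--Resnick process. As a consequence, the spectral radii of two correlated complex Ginibre matrices have a H\"usler--Reiss limit \cite{HR} at noise level $(n\log n)^{-1/4}$. Lemma \ref{pair} below is a local version of that limit with an error of order $1/\log n$, which is the accuracy that the exact rates require. Our main new step is Theorem \ref{TH3}, which finds such a pair of Ginibre matrices inside a single i.i.d. matrix.

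Here is a sketch of the proof. After a rotation, $\tau\in[0,1]$. The spectrum of $X$ is described by the eigenvalues of $X$ and of $\overline X$ in the closed upper half-plane, and the entries of these two matrices have correlation $\tau$. We show that in each of many small sectors, $(X,\overline X)$ can be replaced by two complex Ginibre matrices with correlation $\tau$, independently from sector to sector. We compare areas of pseudospectra and then return to eigenvalues by subharmonicity. The second moments of the two models do not match, so a moment matching argument is not enough. The additional terms are controlled by an orthogonality estimate for singular vectors (Lemma \ref{orth}).

Section \ref{sec2} contains the Gaussian estimates. Section \ref{sec3} deduces Theorems \ref{TH1} and \ref{TH2} from Theorem \ref{TH3}, which is proved in Section \ref{sec4}. The last section describes the resulting regimes.

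We write $f\lesssim f'$ or $f=O(f')$ if $|f|\le Cf'$, and $f\asymp f'$ if $f\lesssim f'\lesssim f$. The constants $c,C>0$ may change from line to line, and in exponents of the form $C\eps$ the constant $C$ is absolute. An event holds with very high probability (w.v.h.p.) if it fails with probability $O(n^{-D})$ for every $D$, uniformly in all parameters. We write $s(M)$ for the least singular value of $M$, $|\Omega|$ for Lebesgue measure, and $\Omega^d$ for the $d$-neighbourhood of $\Omega$.

\section{Preparation work}\label{sec2}

Fix a sufficiently small absolute constant $\eps>0$ and set
$$\eta_0=n^{-3/4},\qquad\eta_\pm=n^{-3/4\pm\eps},\qquad r=n^{-1/2-\eps/2},\qquad g=n^{-49/100},$$
$$\cA=\{z:1\le|z|\le1+2n^{-1/2+\eps}\}.$$
We use the following results of Alt, Erd\H os and Kr\"uger \cite{AEK}, which involve no condition on $\E x_{ij}^2$.

\begin{lem}\label{local}
Let $X$ have independent centred entries with $\E|x_{ij}|^2=1/n$ and $\E|\sqrt nx_{ij}|^k\le C_k$.

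{\rm(a)} For every fixed $\eps'>0$, w.v.h.p.
$$1-n^{-1/2+\eps'}\le\max_i\Re\sigma_i\le\max_i|\sigma_i|\le1+n^{-1/2+\eps'}.$$

{\rm(b)} Let $z\in\cA$, $Y=X-z$, $H=\left(\begin{smallmatrix}0&Y\\Y^*&0\end{smallmatrix}\right)$ and $R(\zeta)=(H-\zeta)^{-1}$. For $\eta\in[\eta_+,1]$, w.v.h.p.
$$|R_{kl}(\ii\eta)|\lesssim\eta^{1/3}+\one_{|k-l|=n},\qquad1\le k,l\le2n.$$
\end{lem}

The upper bound in (a) is \cite[Remark 2.2]{AEK}. The lower bound is the local circular law \cite[Theorem 2.3, Remark 2.5]{AEK} applied to a bump function near $1$; the anticoncentration required there follows from the fourth moment bound. For (b), \cite[Theorem 5.2]{AEK} shows that $R(\ii\eta)$ differs entrywise by at most $n^{\eps'}(\sqrt{v/(n\eta)}+1/(n\eta))$ from
$$\begin{pmatrix}\ii v&-zv/(\eta+v)\\-\bar zv/(\eta+v)&\ii v\end{pmatrix},\qquad\text{where }v>0,\quad\eta=v\big((\eta+v)^2+|z|^2-1\big).$$
Here $v\le\eta^{1/3}$ since $|z|\ge1$. By (b) and monotonicity in $\eta$, w.v.h.p.
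\begin{equation}\label{trace}
\eta^2\Tr(Y^*Y+\eta^2)^{-1}\lesssim n^{1+2\eps}\eta^{4/3},\qquad\eta_0\le\eta\le1.
\end{equation}

If $\sigma_i$ is simple, with unit left and right eigenvectors $u_i,v_i$, its overlap is $O_i=|u_i^*v_i|^{-2}$. Let $B_t$ have independent complex Brownian entries with $\E|(B_t)_{ij}|^2=t$. If $M$ has simple spectrum, the eigenvalues of $M+B_t$ never collide and are conformal local martingales with $d\langle\sigma_i,\bar\sigma_i\rangle=O_i\,dt$; see \cite[Appendix A]{BD}. Hence, for smooth $f$,
\begin{equation}\label{ito}
d\sum_if(\sigma_i)=\sum_iO_i\,\partial\bar\partial f(\sigma_i)\,dt+d(\text{local martingale}).
\end{equation}

\subsection{Complex Ginibre case}

Let $\gamma$ be either $\gamma_n$ or $\gamma_n'$, and put
$$\omega=\sqrt{n\gamma},\qquad h(z)=2\omega\log\frac{|z|}{1+\sqrt{\gamma/4n}},\qquad\lambda=\frac{\sqrt n\,e^{-\gamma/2}}{(2\pi)^{3/2}\gamma}.$$
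We use the coordinates $(x,\theta)=(h(z),\arg z)$. For an interval $I$, let
$$B(I,x)=\{z:\arg z\in I,\ h(z)>x\}.$$
Substituting the values of $\gamma$ gives
\begin{equation}\label{lam}
\lambda\sqrt{\pi/\omega}=\Big(\frac{\log n}{2\gamma_n}\Big)^{5/4}\ \text{ if }\gamma=\gamma_n,\qquad2\pi\lambda=\frac{\log n}{\gamma_n'}\ \text{ if }\gamma=\gamma_n'.
\end{equation}

\subsubsection{Estimates for one matrix}
The complex Ginibre eigenvalues form a determinantal process with intensity
$$m(dz)=\frac n\pi\frac{\Gamma(n,n|z|^2)}{\Gamma(n)}\,d^2z.$$
By Hadamard's inequality, the $k$th factorial moment of the number $N$ of eigenvalues in a set $Q$ is at most $m(Q)^k$. So if $m(Q)\le1$, then for each fixed $k$
\begin{equation}\label{two}
\E[N^k\one_{N\ge2}]\lesssim m(Q)^2.
\end{equation}
For an eigenvalue $z$ with overlap $O$, put $\kappa=\sqrt{\gamma/n}\,O/|z|^2$. Define $\E_z$ by $\E\sum_if(\sigma_i,O_i)=\int\E_zf(z,O)\,m(dz)$.

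\begin{lem}\label{one}
The density of $m$ in the coordinates $(x,\theta)$ is $O(\lambda e^{-x})$ for $x\ge-\sqrt\gamma$, and equals $\lambda e^{-x}(1+O((1+x^2)/\gamma))$ for $|x|\le\sqrt\gamma$. In the latter range,
$$\E_z[(\kappa-1)\one_{\kappa\le2}]\lesssim\frac{1+|x|}\gamma,\qquad\E_z[(\kappa-1)^2\one_{\kappa\le2}]\lesssim\frac1\gamma,\qquad\E_z[\kappa^{7/4}\one_{\kappa>2}]\lesssim n^{-c}.$$
Moreover, $\E_zO\lesssim\sqrt n$ whenever $|z|\ge1$.
\end{lem}

\begin{proof}
Let $\delta=|z|^2-1$. For $|x|\le\sqrt\gamma$ we have $\sqrt n\delta=\sqrt\gamma+x/\sqrt\gamma+O(n^{-1/3})$. The asymptotic formula follows from
$$\frac{\Gamma(n,n|z|^2)}{\Gamma(n)}=\frac{e^{-n(\delta-\log(1+\delta))}}{\sqrt{2\pi n}\,\delta}\big(1+O(1/\gamma)\big);$$
see \cite[Lemma 3.2]{RS}. For the upper bound, use $\Gamma(n,y)\le y^{n-1}e^{-y}/(1-n/y)$ for $y>n$, and note that $n\log|z|^2-n|z|^2$ is concave in $x$ with slope $-1+O(n^{-1/3})$, and at most $-1$, at $x=0$.

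Under $\E_z$, the variable $y=1/O\in(0,1)$ has density proportional to
\begin{equation}\label{fy}
y(1-y)^{n-2}e^{n|z|^2y}q(y),
\end{equation}
where $q$ is a quadratic polynomial \cite[Theorem 2.3]{F18}. We need its coefficients to be nonnegative, which the following derivation shows.

A matrix with eigenvalue $z$ and unit left and right eigenvectors $u,v$ has the form $z+UMV^*$, where $U,V$ are orthonormal bases of $u^\perp,v^\perp$. The differential of this parametrization is block triangular, with Jacobian $y|\det M|^4$, where $y=|u^*v|^2$. For independent uniform $u,v$, the density of $y$ is $(n-1)(1-y)^{n-2}$. Integrating the Gaussian weight over $M$ gives a constant times
$$e^{-n|z|^2(2-y)}\,\E|\det(G'-z\,{\rm diag}(1,\dots,1,\sqrt y))|^4,$$
where $G'$ has i.i.d. circular Gaussian entries. The determinant equals $d_1\sqrt y+d_2$. Multiplying the last column of $G'$ by a phase fixes $d_1$ and rotates $d_2$. Thus $q(y)=\E|d_1|^4y^2+4\E|d_1d_2|^2y+\E|d_2|^4$.

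Consequently the law of $w=\sqrt ny$ is a mixture of three laws, indexed by $j=1,2,3$. Their unnormalized densities are $w^je^{-(w-\sqrt n\delta)^2/2}$ times a factor that is bounded everywhere and equals $1+O(n^{-1/3})$ for $w\le\log n$. For $|x|\le\sqrt\gamma$, the variable $w-\sqrt n\delta$ therefore has mean $O(\gamma^{-1/2})$ and bounded second moment. Expanding $\kappa=\sqrt\gamma/(w|z|^2)$ around $w=\sqrt n\delta$ gives the first two estimates. The third holds because $\kappa>2$ forces $w<\sqrt\gamma/2$, and $w^{j-7/4}$ is integrable at zero.

Finally, each of the three laws increases stochastically with $|z|$, by \eqref{fy}. At $|z|=1$ each satisfies $\E w^{-1}\lesssim1$. This proves $\E_zO\lesssim\sqrt n$.
\end{proof}

\subsubsection{Estimates for two correlated matrices}
For $\tau\in[0,1]$, let $G_2=\tau G_1+\sqrt{1-\tau^2}\,G_0$, where $G_0,G_1$ are independent complex Ginibre matrices. Let $p(I,x_1,x_2)$ be the probability that $G_k$ has an eigenvalue in $B(I,x_k)$ for at least one $k\in\{1,2\}$. Put $a=\sqrt{\omega\log(1/\tau)}$ and
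$$V_a(x_1,x_2)=e^{-x_1}\Phi\Big(a+\frac{x_2-x_1}{2a}\Big)+e^{-x_2}\Phi\Big(a+\frac{x_1-x_2}{2a}\Big),$$
extended by continuity to $a=0$ and $a=\infty$. This function decreases in each variable and satisfies $V_a(x_1+t,x_2+t)=e^{-t}V_a(x_1,x_2)$.

\begin{lem}\label{pair}
Uniformly in $\tau\in[0,1]$, $|I|\asymp n^{-1/3}$ and $x_1,x_2\ge-\sqrt\gamma/2$,
$$p(I,x_1,x_2)=\lambda|I|\Big\{V_a(x_1,x_2)+O\Big(\frac1\gamma\sum_{k=1}^2(1+x_k^2)e^{-x_k}\Big)\Big\}.$$
\end{lem}

The overlaps fluctuate by $\gamma^{-1/2}$. Reversibility will make these fluctuations enter only quadratically.

\begin{proof}
By symmetry assume $x_2\le x_1$. Put $\mu=\lambda|I|$, so that $\mu\le n^{-1/13}$ by \eqref{lam}. Let $N_k$ count the eigenvalues of $G_k$ in $B(I,x_k)$. Lemma \ref{one} and \eqref{two} give
$$\Pp(N_k\ge1)=\mu e^{-x_k}\big(1+O((1+x_k^2)/\gamma)\big).$$
This settles $\tau=0$ and $\tau=1$. Otherwise let $t_*=2a^2$. An integration by parts shows that
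$$J:=e^{-x_1}+e^{-x_2}-V_a(x_1,x_2)=\int_{x_1}^\infty e^{-x}\Phi\Big(\frac{x-x_2-t_*}{\sqrt{2t_*}}\Big)dx.$$
If $x_1>\sqrt\gamma/2$, both $\mu J$ and $\Pp(N_1N_2\ge1)$ are $O(\mu e^{-x_1})$ and are absorbed in the error. So assume $|x_k|\le\sqrt\gamma/2$, and put $A_k=\sqrt\mu\,e^{-x_k/2}$. It suffices to prove
\begin{equation}\label{both}
\Pp(N_1N_2\ge1)=\mu J+O\big(\gamma^{-1}(1+x_2^2)A_1A_2\big).
\end{equation}
Errors of size $\mu n^{-c}$ or $\mu e^{-\sqrt\gamma}$ are admissible here.

{\bf Step 1: smoothing.} Choose the following smooth functions with values in $[0,1]$. The function $\chi(x)$ equals $1$ for $|x|\le\sqrt\gamma-1$, vanishes for $|x|\ge\sqrt\gamma$, and has bounded derivatives. The function $\psi(\theta)$ is a smoothing of $\one_I$ on the scale $n^{-2/5}$. The function $u_k(0,x)$ is a monotone smoothing of $\one_{x>x_k}$ on the scale $\gamma^{-2}$. Let $u_k$ be the bounded solution of $\partial_tu_k=\partial_x^2u_k-\partial_xu_k$, and set
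$$F_k(t)=\chi\psi u_k(t),\qquad U_k(t)=\sum_iF_k(t,\sigma_i).$$
We regard $U_k(t)$ as a function of a matrix. We have
$$0\le N_1N_2-\one_{N_1N_2\ge1}\le\sum_kN_k^2\one_{N_k\ge2},$$
and the eigenvalues with $h>\sqrt\gamma-1$ and argument in $I$ have expected number $O(\mu e^{-\sqrt\gamma})$. The smoothings can be taken above or below the indicators. By \eqref{two}, it is therefore enough to show that $\E[U_1(0)(G_1)\,U_2(0)(G_2)]$ equals the right side of \eqref{both}.

The function $e^{t/4-(x-x_k)/2}u_k$ solves the heat equation. Its initial value and the derivative of that value are bounded in $L^1$ with any polynomial weight in $x-x_k$. With $\varphi(t)=t^{-3/4}e^{-t/5}$, heat kernel estimates give, for $j\le2$,
\begin{equation}\label{heat}
\begin{aligned}
\big\|(1+|x-x_k|)^2e^{-(x-x_k)/2}\partial_x^ju_k(t)\big\|_{L^2(dx)}&\lesssim\varphi(t),\\
\big\|e^{-(x-x_k)/2}\partial_x^ju_k(t)\big\|_\infty&\lesssim\gamma^4\varphi(t).
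\end{aligned}
\end{equation}
For $j=0$ the first norm is also $O(1)$. In particular $\|F_k(t)\|_{L^2(m)}\lesssim A_k$.

{\bf Step 2: Duhamel's formula.} Let $P_t$ be the semigroup of $dG=-\frac12G\,dt+n^{-1/2}dB$, evaluated at time $t/\omega$. It is self-adjoint for the Ginibre measure and contracts every $L^p$. The expectation we need is $\langle U_1(0),P_{t_*}U_2(0)\rangle$.

Let $D=\partial_x^2+(2\omega)^{-2}\partial_\theta^2$. By \eqref{ito} and a change of variables, the generator of $P_t$ sends $\sum_if(\sigma_i)$ to $\sum_i(\kappa_iDf-\partial_xf)(\sigma_i)$. For $f=F_k(t)$ the first sum is bounded and the second is integrable, so the local martingale is a martingale. Thus
\begin{equation}\label{duh}
P_tU_k(0)-U_k(t)=\int_0^tP_{t-t'}\cR_k(t')\,dt',\qquad\cR_k=\sum_i\big((\kappa_i-1)DF_k+\widetilde F_k\big)(\sigma_i),
\end{equation}
where $\widetilde F_k=(D-\partial_x-\partial_t)F_k$. Each term of $\widetilde F_k$ contains either $\omega^{-2}\psi''=O(n^{-1/5})$, or a derivative of $\chi$, on whose support $|x-x_k|\gtrsim\sqrt\gamma$. By \eqref{heat},
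\begin{equation}\label{norms}
\|(1+|x-x_k|)DF_k(t)\|_{L^2(m)}+\gamma\|\widetilde F_k(t)\|_{L^2(m)}\lesssim A_k\varphi(t).
\end{equation}

Let $Q$ be the support of $\chi\psi$ and $N$ the number of eigenvalues in $Q$. Then $m(Q)\le\mu n^{o(1)}$. Let $\cG$ be the event that $N\le1$ and that $\kappa_i\le2$ whenever $\sigma_i\in Q$. By Young's inequality,
$$\one_{\cG^c}\Big(\sum_{\sigma_i\in Q}(1+\kappa_i)\Big)^{3/2}\lesssim N^{11}\one_{N\ge2}+\sum_{\sigma_i\in Q}\kappa_i^{7/4}\one_{\kappa_i>2}.$$
The right side has expectation $O(\mu n^{-c})$. On $\cG$, the sums defining $U_k$ and $\cR_k$ have at most one term. Lemma \ref{one}, \eqref{two}, \eqref{heat} and \eqref{norms} now give
\begin{gather}
\|\cR_k(t)\one_\cG\|_2\lesssim\gamma^{-1/2}A_k\varphi(t),\qquad\|\cR_k(t)\one_{\cG^c}\|_{3/2}\lesssim\mu^{2/3}n^{-c}\varphi(t),\label{R1}\\
|\langle U_1(t'),\cR_2(t)\one_\cG\rangle|\lesssim\gamma^{-1}(1+|x_2|)A_1A_2\varphi(t),\qquad\|U_k(t)\|_3\le\mu^{1/3}n^{o(1)}.\label{R2}
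\end{gather}
For the first bound in \eqref{R2}, note that up to $O(\mu n^{-c}\varphi(t))$ the scalar product equals
$$\int F_1(t')\Big(\E_z[(\kappa-1)\one_{\kappa\le2}]\,DF_2(t)+\E_z[\one_{\kappa\le2}]\,\widetilde F_2(t)\Big)dm.$$

{\bf Step 3: conclusion.} Put $\Delta=P_tU_1(0)-U_1(t)$. Pairing \eqref{duh} with $\Delta$ gives $\|\Delta\|_2^2\lesssim\gamma^{-1/2}A_1\|\Delta\|_2+\mu n^{-c}$. Hence $\|\Delta\|_2\lesssim\gamma^{-1/2}A_1$ for all $t$. By self-adjointness,
$$\langle U_1(0),P_{t_*}U_2(0)\rangle=\langle U_1(0),U_2(t_*)\rangle+\int_0^{t_*}\langle P_{t_*-t}U_1(0),\cR_2(t)\rangle\,dt.$$
On $\cG^c$ we apply H\"older's inequality. On $\cG$ we replace $P_{t_*-t}U_1(0)$ by $U_1(t_*-t)$ and use the bound on $\Delta$. By \eqref{R1} and \eqref{R2}, the integral is $O(\gamma^{-1}(1+|x_2|)A_1A_2)$, uniformly in $t_*$.

Finally, $\langle U_1(0),U_2(t_*)\rangle=\int F_1(0)F_2(t_*)\,dm+O(m(Q)^2)$. By Lemma \ref{one} and \eqref{heat}, replacing $\chi^2\psi^2dm$ by $\lambda\one_Ie^{-x}dx\,d\theta$ costs $O(\gamma^{-1}(1+x_2^2)A_1A_2)$. What remains is $\mu J(1+O(\gamma^{-2}))$, and $\mu J\le A_1A_2$. This proves \eqref{both}.
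\end{proof}

\subsection{Gaussian case with general $\tau$}

Let $X^\tau$ denote the matrix with Gaussian $\xi$ and $\E\xi^2=\tau\in[0,1]$.

We shall need an identity for Gram determinants. Let $M$ be an $(N+j)\times N$ matrix with independent rows. Suppose that its columns have orthogonal means $b_1,\dots,b_N$, and that each row has Hermitian covariance matrix $n^{-1}{\rm diag}(d_1,\dots,d_N)$. Then
\begin{equation}\label{gram}
\E\det M^*M=\int_0^\infty ne^{-nu}\frac{(nu)^j}{j!}\prod_{l=1}^N(\|b_l\|^2+d_lu)\,du.
\end{equation}
Indeed, every minor is affine in each row, so we may replace the entries by independent circular Gaussians with the same means and variances. The same replacement is allowed for $\det M^*PM$ with $P$ deterministic. Now expand the exterior product of the columns into mean and noise parts. The terms are orthogonal in $L^2$. A term with $k$ noise columns carries the factor $(j+k)!/(j!\,n^k)$, which agrees with \eqref{gram}.

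\subsubsection{Estimates related to pseudospectra and the real axis}
As $\eta\to0$, the area of the $\eta$-pseudospectrum is governed by the overlaps; see \cite{BKMS}. We need an inequality for positive $\eta$.

\begin{lem}\label{area}
For Borel sets $\Omega\subset\cA$ and $\eta\le\eta_-(\log n)^3$,
$$\E\big|\{z\in\Omega:s(X^\tau-z)\le\eta\}\big|\lesssim\eta^2\sup_{0\le\tau'\le\tau}\E\sum_{\sigma_i(X^{\tau'})\in\Omega^r}O_i.$$
\end{lem}

\begin{proof}
Let $M$ be invertible. To compute $\E\log|\det(M+B_{\eta^2})|$ we may take $M$ diagonal with $M_{11}=s(M)$. By subharmonicity, deleting all entries of $B_{\eta^2}$ except the $(1,1)$ entry does not increase this expectation. Jensen's formula gives
$$\E\log|\det(M+B_{\eta^2})|^2-\log|\det M|^2\ge\E\log^+\frac{|(B_{\eta^2})_{11}|^2}{s(M)^2}\ge c\one_{s(M)\le\eta}.$$
Take $M=X^\tau-z$ and integrate against a smooth $\psi$ with $\one_\Omega\le\psi\le\one_{\Omega^{r/2}}$. Apply \eqref{ito} to $f=\psi*\log|\cdot|^2$, for which $\partial\bar\partial f=\pi\psi$. The localization can be removed because $f$ grows logarithmically and the drift is nonnegative. So the expected area is at most
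$$C\int_0^{\eta^2}\E\sum_iO_i\psi(\sigma_i)\,dt,$$
with eigenvalues and overlaps of $X^\tau+B_t$. This matrix has the law of $\sqrt{1+nt}\,X^{\tau/(1+nt)}$, and $n\eta^2=o(r)$.
\end{proof}

\begin{lem}\label{axis}
Let $\mathcal S=\{z\in\cA:n(|z|^2-1)^2\ge\frac13\log n,\ |\Im z|\le2g\}$. For $X^\tau$ with $0\le\tau\le1-n^{-10}$,
$$\E\sum_{\sigma_i\in\mathcal S}O_i^j\lesssim n^{j/2-1/20},\qquad j=0,1.$$
\end{lem}

\begin{proof}
Write $X=X^\tau$, $t=1-\tau$, $y=\Im z$ and $\delta=|z|^2-1$. For a unit vector $v$, let $V$ be an orthonormal basis of $v^\perp$, and put $M_0=V^*(X-z)V$ and $M_1=(X-z)V$. If $Xv=zv$, then $\det M_1^*M_1=O\det M_0^*M_0$. By the Kac--Rice formula \cite{F25}, the density of $\E\sum_iO_i^j\delta_{\sigma_i}$ is
$$\rho_j(z)=\frac{\pi^{n-1}}{(n-1)!}\int f_v(zv)\,D_j\,dv,\qquad D_j=\E[\det M_j^*M_j\mid Xv=zv].$$
Here $dv$ is the uniform probability measure on the sphere and $f_v$ is the density of $Xv$.

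Let $q=|v^Tv|$. Then $q^2$ has density $\frac{n-1}2(1-q^2)^{(n-3)/2}$. By real orthogonal invariance we may take $v=(\alpha,\ii\alpha',0,\dots,0)$ with $\alpha,\alpha'\ge0$ and $\alpha^2-\alpha'^2=q$. Take $V=(w,e_3,\dots,e_n)$ with $w=(\ii\alpha',\alpha,0,\dots,0)$. Set
$$\nu=\frac{q^2(1-\tau^2)}{1-\tau^2q^2},\qquad K=\frac{\tau(\Re z)^2}{1+\tau}-\frac{\tau y^2}t\le\frac{1+\delta}2-\frac t4-\frac{\tau y^2}t.$$
The coordinates of $Xv$ have variance $1/n$ and second moment $\tau q/n$. Therefore
$$f_v(zv)=(n/\pi)^n(1-\tau^2q^2)^{-n/2}e^{-n|z|^2+n\nu K}.$$
Changing variables from $q^2$ to $\nu$ gives
\begin{equation}\label{KR}
\rho_j(z)=\frac{n^ne^{-n|z|^2}}{2\pi(n-2)!}\int_0^1\frac{(1-\nu)^{(n-3)/2}e^{n\nu K}D_j}{\sqrt{(1-\tau^2)(1-\tau^2+\tau^2\nu)}}\,d\nu.
\end{equation}

The conditioning does not affect $Xe_3,\dots,Xe_n$. By Gaussian regression, $Xw$ has conditional mean
$$\tau(1-\nu)\bar z\,w+\frac{\ii\tau q\sqrt{1-q^2}}{1-\tau^2q^2}(\bar z-\tau z)\,v,$$
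and its coordinates have conditional variance $(1-\tau^2+\tau^2\nu)/n\asymp(t+\nu)/n$. The squared modulus of the coefficient of $v$ is $O(\nu t+\nu y^2/t)$. Apply \eqref{gram}, using $(|z|^2+u)^{n-2}\le|z|^{2n}e^{nu/|z|^2}$ and $\delta\ge n^{-1/2}$. This yields
$$D_j\lesssim|z|^{2n}n^{(1+j)/2}\big(g^2+t^2+\nu^2+\nu y^2/t\big).$$

In \eqref{KR} we have $(1-\nu)^{(n-3)/2}\lesssim e^{-n\nu/2-n\nu^2/4}$. The prefactor, multiplied by $|z|^{2n}$, is $O(n^{3/2}e^{-n\delta^2/2})$. The exponential factors thus combine to at most
$$\exp\big(-n\delta^2/4-n(\nu-\delta)^2/4-n\nu(t/4+\tau y^2/t)\big).$$
Since $\delta=o(g)$ and $t\ge n^{-10}$, the range $\nu>g$ contributes $O(e^{-n^c})$. Up to this error,
$$\rho_j(z)\lesssim n^{2+j/2-1/12}L(y),\qquad L(y)=\int_0^ge^{-n\nu(t/4+\tau y^2/t)}\frac{g^2+t^2+\nu y^2/t}{\sqrt{t(t+\nu)}}\,d\nu.$$
If $t>g$, then $L(y)\lesssim1/n$. If $t\le g$, integrating first in $y$ gives
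$$\int L(y)\,dy\lesssim\frac{g^2}{\sqrt n}\int_0^g\frac{d\nu}{\sqrt{\nu(t+\nu)}}\lesssim\frac{g^2\log n}{\sqrt n}.$$
The last bound therefore holds for the integral over $|y|\le2g$ in both cases. The horizontal sections of $\mathcal S$ have length $O(g)$. Hence
$$\int_{\mathcal S}\rho_j\lesssim n^{3/2+j/2-1/12}g^3\log n\lesssim n^{j/2-1/20}.\qedhere$$
\end{proof}

\subsubsection{Estimates related to singular vectors}
For a single matrix with $\tau=0$, approximate orthogonality of singular vectors at different $z$ was obtained from multi-resolvent local laws in \cite{CEX}. We need it for Gaussian pairs with arbitrary covariances. Our proof uses a change of measure of the kind known as planting \cite{ACO}.

\begin{lem}\label{orth}
Suppose that the pairs $((X_1)_{ij},(X_2)_{ij})$ are i.i.d., centred and jointly Gaussian, with $\E|(X_k)_{ij}|^2=1/n$. Put $\varrho=n\E(X_1)_{ij}\overline{(X_2)_{ij}}$. For $z_k\in\cA$, let $Y_k=X_k-z_k$, and let $P_k(\eta)$ be the spectral projection of $Y_k^*Y_k$ onto $[0,\eta^2]$. For $\eta\in[\eta_0,1]$, w.v.h.p.
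$$|z_1\bar z_2-\varrho|\,\|P_1(\eta_0)P_2(\eta)\|\le n^{C\eps}\eta^{2/3}.$$
\end{lem}

\begin{proof}
{\bf Step 1: change of measure.} Expand in principal minors and apply \eqref{gram}. Using $\binom nj\le n^j/j!$ and $\sum_jy^{2j}/j!^2\le e^{2y}$, we get
$$\E\det(Y_1^*Y_1+\eta_0^2)\le|z_1|^{2n}\int_0^\infty ne^{-nu}(1+u)^ne^{2n\eta_0\sqrt u}\,du\lesssim\sqrt n\,|z_1|^{2n}.$$
Given the matrices, sample a circular Gaussian vector $v$ with covariance $\Sigma=\eta_0^2(Y_1^*Y_1+\eta_0^2)^{-1}$. Its density is
$$\det(Y_1^*Y_1+\eta_0^2)\,e^{-\|v\|^2}(\pi\eta_0^2)^{-n}e^{-\|X_1v-z_1v\|^2/\eta_0^2}.$$
For deterministic $v$, put $y=z_1v$. Let $f_v$ be the density of $X_1v+\eta_0w$, where $w$ is an independent standard complex Gaussian vector. Let $\Pp_v$ be the law of the matrices conditioned on $X_1v+\eta_0w=y$. Note that $dy=|z_1|^{2n}dv$. Applying Markov's inequality to the determinant, we obtain for every event $\mathcal E$ determined by $(X_1,X_2,v)$, and every $D>0$,
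\begin{equation}\label{plant}
\Pp(\mathcal E,\|v\|^2\le n^{3\eps})\lesssim n^{-D}+n^{D+1}\int_{\|v\|^2\le n^{3\eps}}\Pp_v(\mathcal E)f_v(y)\,dy.
\end{equation}

Identify $\mathbb C$ with $\mathbb R^2$, and let $S=\sum_iy_iy_i^T$, a real $2\times2$ matrix. The coordinates of $X_1v+\eta_0w$ are i.i.d. with a real covariance matrix $\Gamma/n$. The matrix $\Gamma$ depends on $v$ only through $S$, and $n^{-1/2}\lesssim\Gamma\lesssim n^{3\eps}$ on the domain of integration.

Put $M=\Gamma^{-1/2}S\Gamma^{-1/2}$. The image of $f_v(y)\,dy$ under $y\mapsto S$ has the Wishart density with parameter $\Gamma=\Gamma(S)$, namely
$$c_n(\det\Gamma)^{-3/2}(\det M)^{(n-3)/2}e^{-n\Tr M/2}\le n^Ce^{-cn\min(\|M-1\|^2,1)},$$
where $c_n$ is the Wishart normalizing constant. So the measure in \eqref{plant} has mass at most $n^C$. The complement of the set
\begin{equation}\label{typical}
\|M-1\|\le n^{-1/2}\log n
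\end{equation}
has mass at most $n^Ce^{-c(\log n)^2}$.

{\bf Step 2: the conditioned model.} Fix $v$ with $\|v\|^2\le n^{3\eps}$ that satisfies \eqref{typical}. Let $x_i\in\mathbb R^{2n}$ be the $i$th row of $X_2$. Let $K/n$ be its unconditioned $2n\times2$ covariance matrix with $(X_1v+\eta_0w)_i$. Then $\|K\Gamma^{-1/2}\|\le1$ and $\E_vx_i=K\Gamma^{-1}y_i$, so
$$\sum_i(\E_vx_i)y_i^T=K+K\Gamma^{-1/2}(M-1)\Gamma^{1/2}.$$
The vector $X_2^*y$ is the image of $\sum_ix_iy_i^T$ under a real-linear map of norm $O(1)$. This map sends $K$ to $\E X_2^*X_1v=\varrho v$. With $\widetilde X=X_2-\E_vX_2$, we obtain
\begin{equation}\label{regress}
X_2^*y=\varrho v+e+f,\qquad\|e\|\le n^{-1/2+C\eps},\qquad f=\widetilde X^*y.
\end{equation}

Under $\Pp_v$, the rows of $\widetilde X$ are i.i.d. centred Gaussian vectors with real covariance at most $1/n$. Let $\Pi$ be the real orthogonal projection onto the span of $\Re y$ and $\Im y$. Then $f$ depends only on $\Pi\widetilde X$, and so it is independent of
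$$W=Y_2^*(1-\Pi)Y_2+\eta^2.$$
The real covariance of $f$ is at most $\|y\|^2/n$. By Gaussian tail bounds and interlacing, outside an event of $\Pp_v$-probability $O(e^{-c(\log n)^2})$,
\begin{equation}\label{quad}
f^*W^{-1}f\le(\log n)^2\frac{\|y\|^2}n\big(\Tr(Y_2^*Y_2+\eta^2)^{-1}+2\eta^{-2}\big).
\end{equation}

{\bf Step 3: return to the original law.} By \eqref{plant}, both \eqref{regress} and \eqref{quad} hold w.v.h.p. on $\{\|v\|^2\le n^{3\eps}\}$. With \eqref{trace} this gives $f^*W^{-1}f\le n^{C\eps}\eta^{-2/3}$.

Let $x$ be a unit vector in the range of $P_2(\eta)$. Then $x^*Wx\le2\eta^2$, so $|f^*x|\le n^{C\eps}\eta^{2/3}$ by Cauchy--Schwarz. Also $y^*X_2x=\bar z_1z_2v^*x+O(\eta\|y\|)$. Comparing with \eqref{regress}, and using $n^{-1/2}\le\eta^{2/3}$, we find
\begin{equation}\label{vx}
|z_1\bar z_2-\varrho|\,|v^*x|\le n^{C\eps}\eta^{2/3}.
\end{equation}
Choose $x$, as a function of the matrices, to maximize $\|P_1(\eta_0)x\|$. Given the matrices, $v^*x$ is circular Gaussian with variance at least $\frac12\|P_1(\eta_0)x\|^2$. Moreover $\Tr\Sigma\lesssim n^{2\eps}$ w.v.h.p., by \eqref{trace}. So with conditional probability at least $1/2$, we have both $|v^*x|\ge\frac1{10}\|P_1(\eta_0)x\|$ and $\|v\|^2\le n^{3\eps}$. The lemma now follows from \eqref{vx}.
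\end{proof}

Applying the lemma to the adjoints gives the same bound for left singular vectors. Applying it to $(X_1,\overline X_2)$ and $(z_1,\bar z_2)$ bounds the bilinear products $v_1^Tv_2$ of singular vectors. In that case $|z_1\bar z_2-\varrho|$ is replaced by $|z_1z_2-n\E(X_1)_{ij}(X_2)_{ij}|$.

\section{Proofs of Theorems \ref{TH1} and \ref{TH2}}\label{sec3}

We use the following comparison theorem, which is proved in Section \ref{sec4}.

\begin{thm}\label{TH3}
Suppose that Assumption \ref{ass} holds with $\tau\in[0,1]$. Let $I_j\subset[g,\pi-g]$ be intervals whose lengths and mutual distances are at least $g$. Let $x_j^\pm\ge-\sqrt\gamma/2$ satisfy
$$\lambda\sum_j|I_j|\big(e^{-x_j^+}+e^{-x_j^-}\big)\le(\log n)^3.$$
Then the probability that $X$ has no eigenvalue in $\bigcup_jB(I_j,x_j^+)$ and $\overline X$ has none in $\bigcup_jB(I_j,x_j^-)$ equals
$$\prod_j\big(1-p(I_j,x_j^+,x_j^-)\big)+O(n^{-c}).$$
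Moreover, with probability $1-O(n^{-c})$, no eigenvalue of $X$ with $h\ge-\sqrt\gamma/2$ has argument within $g$ of $0$ or $\pi$.
\end{thm}

Both distances are read off from one proposition. Put
$$\ell_n=2\log\log n,\qquad e_n=\frac{25\log\log n}{4\log n},\qquad e_n'=\frac{2\log\log n}{\log n}.$$

\begin{prop}\label{key}
Under Assumption \ref{ass}, uniformly for $-\ell_n\le x\le\log n$,
$$\Pp(Z_n\le x)=\exp\Big\{-\frac{\beta_n}2e^{-x}\Big(1+e_n+O\Big(\frac{1+x^2}{\log n}\Big)\Big)\Big\}+O(n^{-c}).$$
The same holds with $(Y_n,\beta_n',e_n')$ in place of $(Z_n,\beta_n,e_n)$.
\end{prop}

\begin{proof}
Write $\tau=|\tau|e^{2\ii\phi}$ with $|\phi|\le\pi/2$, and $X=e^{\ii\phi}X^\circ$. We apply Theorem \ref{TH3} to $X^\circ$, so that $a^2=\omega\log(1/|\tau|)$. For $\theta\in[0,\pi]$ define
$$x^\pm(\theta)=x+\omega(\theta\pm\phi)^2\ \text{ for }Z_n,\qquad x^\pm(\theta)=x\ \text{ for }Y_n.$$
Divide $[g,\pi-g]$ into intervals $I_j$ of equal length $\asymp n^{-1/3}$, separated by gaps of length $g$.

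The event $Z_n>x$ occurs exactly when $X^\circ$ (sign $+$) or $\overline{X^\circ}$ (sign $-$) has an eigenvalue $z$ with argument $\theta\in[0,\pi]$ and
$$|z|\cos(\theta\pm\phi)>1+\sqrt{\gamma/4n}+x/(2\omega).$$
By Lemma \ref{local}(a) we may assume $|z|\le1+n^{-1/2+\eps}$. Then only angles with $(\theta\pm\phi)^2\lesssim n^{-1/2+\eps}$ matter. For these, the condition reads $h(z)>x^\pm(\theta)+O(n^{-1/3})$, and $x^\pm$ varies by $O(n^{-1/13})$ on each interval or gap. So on an interval or gap with midpoint $\theta_j$, the condition lies between the two conditions
$$h(z)>x^\pm(\theta_j)+n^{-1/20}\quad\text{and}\quad h(z)>x^\pm(\theta_j)-n^{-1/20}.$$
The same is true for $Y_n$. By \eqref{lam}, $\lambda\int_0^\pi e^{-x^\pm(\theta)}d\theta\lesssim e^{-x}\le(\log n)^2$, so Theorem \ref{TH3} applies.

Angles outside $[g,\pi-g]$ contribute $O(n^{-c})$ by the last assertion of that theorem. Applying its first assertion to the gaps, and bounding $p$ by expected numbers of eigenvalues, shows that the gaps contribute $O(gn^{1/3}(\log n)^2+n^{-c})$. On the intervals $I_j$ we use Theorem \ref{TH3} and Lemma \ref{pair}. Each $p$ is $O(n^{-c})$, and by the monotonicity and homogeneity of $V_a$ the resulting sum is a Riemann sum with relative error $O(n^{-c})$. The required probability is therefore
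\begin{equation}\label{exponent}
\exp\Big\{-\lambda\int_0^\pi V_a(x^+(\theta),x^-(\theta))\,d\theta+O\Big(\frac{(1+x^2)e^{-x}}{\log n}\Big)\Big\}+O(n^{-c}).
\end{equation}

For $Y_n$ the integral equals $2\pi e^{-x}\Phi(a)$. For $Z_n$, put $b=\sqrt\omega\,\phi$ and $y=\sqrt\omega\,\theta$. The two terms of $V_a$ are exchanged by $y\mapsto-y$. Up to an exponentially small relative error, the integral is
$$\frac{e^{-x}}{\sqrt\omega}\int_{\mathbb R}e^{-(y-b)^2}\Phi\Big(a+\frac{2by}a\Big)dy=\sqrt{\frac\pi\omega}\,e^{-x}\,\Phi\big(\sqrt{a^2+2b^2}\big).$$
Here we used $\E\Phi(u+v\mathcal N)=\Phi(u/\sqrt{1+v^2})$ for a standard normal $\mathcal N$.

We have $a^2+2b^2\ge\omega(1-\Re\tau)$. If $1-\Re\tau\le n^{-1/4}$, the two sides agree up to a factor $1+O(n^{-1/4})$. Otherwise both exceed $n^{1/4}$. Hence $2\Phi(\sqrt{a^2+2b^2})=\beta_n+O(n^{-1/4})$. In the same way, $2\Phi(a)=\beta_n'+O(n^{-1/4})$ when $\gamma=\gamma_n'$. Finally, the two quantities in \eqref{lam} equal $1+e_n+O(1/\log n)$ and $1+e_n'+O(1/\log n)$. Inserting these facts into \eqref{exponent} completes the proof.
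\end{proof}

We finish the argument for $Z_n$. For $Y_n$ one replaces $(\beta_n,e_n)$ by $(\beta_n',e_n')$.

\subsection{The Berry--Esseen bound}
Let $F(x)=e^{-\frac{\beta_n}2e^{-x}}$. For $y\ge0$ and $|u|\le1/2$,
$$e^{-y(1+u)}-e^{-y}=-uye^{-y}+O(u^2y^2e^{-y/2}).$$
Since $\beta_n\in[1,2]$, Proposition \ref{key} gives
\begin{equation}\label{middle}
\Pp(Z_n\le x)-F(x)=-e_nF'(x)+O\Big(\frac{e^{-|x|/2}}{\log n}\Big),\qquad|x|\le\ell_n.
\end{equation}
Together with monotonicity, it also gives
\begin{equation}\label{tails}
\Pp(Z_n\le-\ell_n)\lesssim n^{-c},\qquad\Pp(Z_n>x)\lesssim x^2e^{-x}+n^{-c}\quad(x\ge\ell_n).
\end{equation}
The tails of $F$ satisfy the same bounds. So the supremum over $|x|>\ell_n$ is $o(1/\log n)$. The maximum of $F'$ is $1/e$, attained at $\log(\beta_n/2)\in[-\log2,0]$. By \eqref{middle}, the Kolmogorov distance is $e_n/e+O(1/\log n)$.

\subsection{The $W_1$ distance}
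By \eqref{middle}, the integral of $|\Pp(Z_n\le x)-F(x)|$ over $|x|\le\ell_n$ is $e_n+O(1/\log n)$. With $c$ as in \eqref{tails}, the integral over $\ell_n<|x|\le n^{c/2}$ is $o(1/\log n)$. By Lemma \ref{local}(a), $|Z_n|\le n^{c/2}$ w.v.h.p. Also $\E Z_n^2\le n^C$, since $\max_i|\sigma_i|^2\le\Tr X^*X$. By Cauchy--Schwarz, the remaining integral is $O(1/n)$. This proves Theorems \ref{TH1} and \ref{TH2}.\qed

\section{Proof of Theorem \ref{TH3}}\label{sec4}

We begin with a deterministic lemma. It says that a pseudospectrum of small area stays close to the spectrum. The proof is Domar's doubling argument \cite{Domar}.

\begin{lem}\label{domar}
Let $\|M\|\le n$, $z_0\in\cA$ and $s(M-z_0)\le\eta\le1$. If $M$ has no eigenvalue in the disc $|z-z_0|<r$, then the part of this disc where $s(M-z)\le2\eta$ has area at least $cr^2/(\log n)^2$.
\end{lem}

\begin{proof}
The function $u(z)=\log^+(2\eta\|(M-z)^{-1}\|)$ is subharmonic in the disc, and $u(z_0)\ge\log2$. Since $\|(M-z)^{-1}\|\le\|M-z\|^{n-1}/|\det(M-z)|$, we have $u\le n^2$ for $|z-z_0|\le r/2$.

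Write the area in question as $\pi\rho^2/2$. Then $u$ vanishes on at least half of every subdisc of radius $\rho$. By the submean inequality, the maximum of $u$ on such a subdisc is at least twice its value at the centre. Starting at $z_0$ and iterating gives $2^{\lfloor r/(2\rho)\rfloor}\log2\le n^2$. Thus $\rho\gtrsim r/\log n$.
\end{proof}

For a finite family of matrices $\bX=(X_\alpha)$ and of Borel sets $\Omega=(\Omega_\alpha)$ in $\cA$, define
$$A(\bX,\Omega,\eta)=\sum_\alpha\big|\{z\in\Omega_\alpha:s(X_\alpha-z)\le\eta\}\big|.$$
Let $X$ and $(I_j)$ be as in Theorem \ref{TH3}. We compare two families $\bX$ and $\mathbf G$ in two situations.

\begin{itemize}
\item[(i)] There is one index, $\bX=X$, and $\mathbf G=X^{\tau'}$ with $\tau'=\min(\tau,1-n^{-10})$. The set $\Omega\subset\cA$ is arbitrary.
\item[(ii)] The indices are $\alpha=(j,\pm)$, with $X_{j,+}=X$ and $X_{j,-}=\overline X$. The pairs $(G_{j,+},G_{j,-})$ are independent copies of $(G_1,G_2)$. The points of $\Omega_{j,\pm}$ have arguments within $g/4$ of $I_j$.
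\end{itemize}

\begin{lem}\label{compare}
In both situations, for $\eta_-\le\eta\le2\eta_-\log n$ and $b\ge n^{-3}$,
$$\Pp\big(A(\bX,\Omega,\eta)\ge4b\big)\le\Pp\big(A(\mathbf G,\Omega,\eta\log n)\ge b\big)+O(n^{-c}).$$
The same holds with $\bX$ and $\mathbf G$ exchanged.
\end{lem}

\begin{proof}
We use a smoothed maximum, as in \cite{Ch,LLM}. Put $T(Y)=\Tr e^{-Y^*Y/\eta^2}$. Fix a smooth nondecreasing function $\chi$ that vanishes on $(-\infty,1/8]$ and equals $1$ on $[1/4,\infty)$. Define
$$\mathcal Z(\bX)=\sum_\alpha\int_{\Omega_\alpha}n^{10(\chi(T(X_\alpha-z))-1)}\,d^2z,\qquad\mathcal F(\bX)=\chi\Big(\log\frac{\mathcal Z(\bX)}{2b}\Big).$$
We may assume that $\Omega$ has positive area. Since
$$A(\bX,\Omega,\eta)\le\mathcal Z(\bX)\le A(\bX,\Omega,\eta\log n)+n^{-10},$$
it suffices to prove $|\E\mathcal F(\bX)-\E\mathcal F(\mathbf G)|\lesssim n^{-c}$.

The integrand of $\mathcal Z$, once normalized, defines a probability measure on the pairs $(\alpha,z)$. A derivative of $\mathcal F$ of order $k\le3$ is a finite sum of averages, under products of this measure, of products of derivatives of $T$ of total order $k$. The coefficients are $O((\log n)^k)$ and do not depend on which entries are differentiated.

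The measure has density at most $n^{10}$ with respect to normalized Lebesgue measure, and the derivatives of $T$ are always $O(n^C)$, by \eqref{contour} below. By Fubini's theorem, it is therefore enough to have bounds on the derivatives of $T$ that hold w.v.h.p. at fixed points.

{\bf Step 1: replacement by Gaussian entries.} Since $T(\overline X-z)=T(X-\bar z)$, in both situations $\mathcal F(\bX)$ is built from the values $T(X-z)$ with $z\in\cA$. Following Lindeberg, we replace the entries of $X$ one at a time by those of $X^\tau$. Lemma \ref{local}(b) applies to every intermediate matrix. By a resolvent expansion, its conclusion at $\eta_+$ survives any change of one entry by $O(n^{-1/2+\eps})$.

Let $\Im\zeta=\pm\eta$ and $|\Re\zeta|\le\eta_+$. For real $y$,
$$\Big|\frac1{y-\zeta}-\frac1{y-\ii\eta_+}\Big|\lesssim\frac{\eta_+}\eta\,\frac{\eta_+}{y^2+\eta_+^2}.$$
The spectral theorem and Cauchy--Schwarz then give, w.v.h.p.,
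$$|R_{kl}(\zeta)-R_{kl}(\ii\eta_+)|\lesssim\frac{\eta_+}\eta\max_k\Im R_{kk}(\ii\eta_+)\lesssim\Psi:=n^{-1/4+3\eps}.$$
Let $\Delta$ be the derivative of $H$ with respect to $\Re x_{ij}$ or $\Im x_{ij}$. It is supported on the indices $i$ and $n+j$. Since $T=\frac12\Tr f(H)$ with $f(\zeta)=e^{-\zeta^2/\eta^2}$, the corresponding derivative of $T$ is
\begin{equation}\label{contour}
-\frac1{4\pi\ii}\oint_{|\Im\zeta|=\eta}f'(\zeta)\Tr(R(\zeta)\Delta)\,d\zeta.
\end{equation}
Each further derivative adds a factor $R\Delta$. We have $\oint|f'||d\zeta|\lesssim1$, and the range $|\Re\zeta|>\eta_+$ contributes $O(e^{-n^c})$. Thus the $k$th derivatives of $T$ are w.v.h.p. $O(\Psi^k)$ if $i\ne j$, and $O(1)$ if $i=j$.

The real and imaginary parts of the entries of $X$ and $X^\tau$ have the same moments up to order two. By Taylor's formula, the total replacement error is
$$O\big((\log n)^3n^{-3/2}(n^2\Psi^3+n)\big)=O(n^{-1/5}).$$
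Using $\tau'$ instead of $\tau$ adds second order terms of total size $O(n^{-8})$. This proves the lemma in situation (i), and reduces situation (ii) to the case $X=X^\tau$.

{\bf Step 2: change of the covariances.} Take $\bX$ and $\mathbf G$ independent, and let $\bX(t)=\sqrt t\,\bX+\sqrt{1-t}\,\mathbf G$. Put
$$\varrho_{\alpha\alpha'}=n\E(X_\alpha)_{ij}\overline{(X_{\alpha'})_{ij}},\qquad\tau_{\alpha\alpha'}=n\E(X_\alpha)_{ij}(X_{\alpha'})_{ij}.$$
All these numbers belong to $\{\tau,1\}$. Write $\alpha\sim\alpha'$ if the two indices belong to the same interval. For $\mathbf G$, the covariances of the first kind equal $\varrho_{\alpha\alpha'}\one_{\alpha\sim\alpha'}$, and those of the second kind vanish. Let $\partial_{ij}^\alpha$ be the holomorphic derivative in $(X_\alpha)_{ij}$. Gaussian integration by parts gives
\begin{equation}\label{interp}
\frac d{dt}\E\mathcal F(\bX(t))=\frac1n\E\sum_{i,j}\Big[\sum_{\alpha\not\sim\alpha'}\varrho_{\alpha\alpha'}\partial_{ij}^\alpha\bar\partial_{ij}^{\alpha'}\mathcal F+\Re\sum_{\alpha,\alpha'}\tau_{\alpha\alpha'}\partial_{ij}^\alpha\partial_{ij}^{\alpha'}\mathcal F\Big].
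\end{equation}

Fix $z\in\Omega_\alpha$ and $z'\in\Omega_{\alpha'}$, and put $d=1-t+g$. We have $|z|,|z'|\ge1$. The intervals are separated from each other and from $0$ and $\pi$. Therefore
\begin{equation}\label{sep}
|zz'-t\tau_{\alpha\alpha'}|\gtrsim d\ \text{ for all }\alpha,\alpha',\qquad|z\bar z'-t\varrho_{\alpha\alpha'}|\gtrsim d\ \text{ for }\alpha\not\sim\alpha'.
\end{equation}
Write $T=T(X_\alpha(t)-z)$ and $T'=T(X_{\alpha'}(t)-z')$. Let $X_\alpha(t)-z=\sum_ks_ku_kv_k^*$ be the singular value decomposition, and put $\varphi(y)=e^{-y/\eta^2}$. Then
\begin{align*}
\partial_{ij}T&=\sum_k\varphi'(s_k^2)s_k\overline{u_k(i)}v_k(j),\\
\sum_{i,j}\partial_{ij}^2T&=\sum_{k,l}\frac{\varphi'(s_k^2)-\varphi'(s_l^2)}{s_k^2-s_l^2}\,s_ks_l\,\overline{u_k^Tu_l}\;v_k^Tv_l,
\end{align*}
where the quotient means $\varphi''(s_k^2)$ if $s_k=s_l$. The coefficients in the first sum are $O(\eta^{-1}e^{-s_k^2/2\eta^2})$. For $s_k\le s_l$, those in the second are $O(\eta^{-1}e^{-s_k^2/2\eta^2}/(s_l+\eta))$. So only indices with $s_k\le\eta_0$ matter, and by \eqref{trace} there are w.v.h.p. $O(n^{2\eps})$ of them.

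We apply Lemma \ref{orth} to both the left and the right singular vectors. Since $\eta^{-2}\eta_0^{4/3}\le n^{1/2+2\eps}$, \eqref{sep} gives, w.v.h.p.,
$$\Big|\sum_{i,j}\partial_{ij}T\,\partial_{ij}T'\Big|+\one_{\alpha\not\sim\alpha'}\Big|\sum_{i,j}\partial_{ij}T\,\bar\partial_{ij}T'\Big|\lesssim\frac{n^{1/2+C\eps}}{d^2}.$$
For $s_k\le\eta_0$ and $\eta'\in[\eta_0,1]$, the same lemma and Cauchy--Schwarz give
$$\sum_{l:\,s_l\le\eta'}|u_k^Tu_l|\,|v_k^Tv_l|\le n^{C\eps}\min\big(1,\eta'^{4/3}d^{-2}\big)\le n^{C\eps}\eta'd^{-3/2}.$$
The sum over all $l$ is at most $1$. A dyadic decomposition in $s_l$ now yields
$$\Big|\sum_{i,j}\partial_{ij}^2T\Big|\lesssim n^{3/4+C\eps}d^{-3/2}.$$
Insert these bounds into \eqref{interp} and integrate over $t\in[0,1]$. The result is
$$|\E\mathcal F(\bX)-\E\mathcal F(\mathbf G)|\lesssim n^{C\eps}\big(n^{-1/2}g^{-1}+n^{-1/4}g^{-1/2}\big)\lesssim n^{C\eps-1/200}.$$
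This is $O(n^{-c})$ because $\eps$ is small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TH3}]
Let $\mathcal E(\bX,\Omega)$ be the event that some $X_\alpha$ has an eigenvalue in $\Omega_\alpha$. By Lemma \ref{local}(a), we may intersect all sets in the theorem with $\{|z|\le1+n^{-1/2+\eps}\}$. For the first assertion we use situation (ii), with $\Omega_{j,\pm}$ the truncation of $B(I_j,x_j^\pm)$. For the second we use situation (i), with $\Omega$ the truncated set described there. In that case $\Omega^{3r}\subset\mathcal S$.

In both situations, the expected sum of the overlaps of the eigenvalues of $\mathbf G$ in $\Omega^{3r}$ is $O(\sqrt n(\log n)^3)$. This follows from Lemma \ref{one} in (ii) and from Lemma \ref{axis} in (i). Lemma \ref{area} gives
$$\E A(\mathbf G,\Omega^{2r},2\eta_-(\log n)^2)\lesssim\eta_-^2\sqrt n(\log n)^7=r^2n^{-\eps}(\log n)^7.$$
By Markov's inequality and Lemma \ref{compare}, for both $\bX'=\bX$ and $\bX'=\mathbf G$,
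\begin{equation}\label{small}
\Pp\big(A(\bX',\Omega^{2r},2\eta_-\log n)\ge r^2/(\log n)^3\big)\lesssim n^{-c}.
\end{equation}

Let $\widetilde\Omega\subset\Omega$. On the event $\mathcal E(\bX,\widetilde\Omega)$ we have $A(\bX,\widetilde\Omega^r,\eta_-)\ge\pi\eta_-^2$, because $s(X_\alpha-z)$ is at most the distance from $z$ to the spectrum. Lemma \ref{compare} therefore gives
\begin{align*}
\Pp(\mathcal E(\bX,\widetilde\Omega))&\le\Pp\big(A(\mathbf G,\widetilde\Omega^r,\eta_-\log n)>0\big)+O(n^{-c})\\
&\le\Pp(\mathcal E(\mathbf G,\widetilde\Omega^{2r}))+O(n^{-c}).
\end{align*}
The second inequality uses Lemma \ref{domar}, \eqref{small}, and the fact that all the matrices have norm at most $n$ w.v.h.p. The same inequalities hold with $\bX$ and $\mathbf G$ exchanged.

In situation (i), take $\widetilde\Omega=\Omega$. The right side is $O(n^{-c})$ by Lemma \ref{axis} with $j=0$. This proves the second assertion.

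In situation (ii), let $\Omega^{-2r}$ consist of the points at distance more than $2r$ from the complement of $\Omega$. We obtain
$$\Pp(\mathcal E(\mathbf G,\Omega^{-2r}))-O(n^{-c})\le\Pp(\mathcal E(\bX,\Omega))\le\Pp(\mathcal E(\mathbf G,\Omega^{2r}))+O(n^{-c}).$$
By Lemma \ref{one},
$$\sum_\alpha m(\Omega_\alpha^{2r}\setminus\Omega_\alpha^{-2r})\lesssim(r\omega+r/g)(\log n)^3+e^{-n^c}\lesssim n^{-c}.$$
Hence $\Pp(\mathcal E(\bX,\Omega))=\Pp(\mathcal E(\mathbf G,\Omega))+O(n^{-c})$. The product formula follows because the pairs in $\mathbf G$ are independent.
\end{proof}

\section{The second moment determines the limit}\label{sec5}

We close by recording all possible weak limits.

\begin{thm}\label{TH4}
Suppose that Assumption \ref{ass} holds, and write $\tau=\tau_n$.

{\rm(a)} $Z_n$ converges in distribution if and only if $(1-\Re\tau_n)\sqrt{n\log n}$ has a limit $u\in[0,\infty]$. The limit law is $\Lambda_\beta$ with $\beta=2\Phi(2^{-1/4}\sqrt u)$.

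{\rm(b)} $Y_n$ converges in distribution if and only if $(1-|\tau_n|)\sqrt{n\log n}$ has a limit $u\in[0,\infty]$. The limit law is $\Lambda_\beta$ with $\beta=2\Phi(\sqrt u)$.
\end{thm}

\begin{proof}
By Theorems \ref{TH1} and \ref{TH2}, convergence of $Z_n$ or $Y_n$ is equivalent to convergence of $\beta_n$ or $\beta_n'$, respectively. It remains to use $\gamma_n\sim\frac12\log n$, $\gamma_n'\sim\log n$, and the fact that $2\Phi$ maps $[0,\infty]$ homeomorphically onto $[1,2]$.
\end{proof}

Suppose first that the law of $\xi$ does not depend on $n$. Then $Z_n$ converges to $\Lambda_1$ if $\xi$ is real, and to $\Lambda_2$ otherwise. Likewise, $Y_n$ converges to $\Lambda_1$ if $\xi$ is supported on a line through the origin, and to $\Lambda_2$ otherwise.

Next let $\xi=\sqrt{1-\delta_n^2}\,\xi_1+\ii\delta_n\xi_2$, where $\xi_1,\xi_2$ are independent real variables satisfying Assumption \ref{ass}, and $\delta_n(n\log n)^{1/4}\to v\in(0,\infty)$. Then $\tau_n=1-2\delta_n^2$. The limiting indices are $2\Phi(2^{1/4}v)$ for the rightmost eigenvalue and $2\Phi(\sqrt2\,v)$ for the spectral radius. Each of them runs through the whole interval $(1,2)$ as $v$ varies.

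\end{document}
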